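\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Nonlinear Robust Principal Component Analysis\\ without Dual Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the recovery theorem of Lyu, Sha, Qin, Yan, Xie and Wang for nonlinear robust principal component analysis (RPCA). Their theorem says that a convex program removes a constant fraction of gross errors from samples of a manifold with incoherent tangent spaces. Its proof relies on a dual certificate built by the golfing scheme. Is such a construction needed? We show that it is not. The theorem follows from one inequality for the $\ell_1$ mass that a random set of entries can carry, and we prove this inequality from first principles in about a page. The argument also improves the error bound by the square root of the patch size, and it allows the signs of the errors to depend on their locations.
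\end{abstract}

\section{Introduction}
High dimensional data often lie near a low dimensional manifold, except for some badly corrupted entries. Lyu et al.~\cite{lyu} describe this situation by the mixed noise model
\begin{equation}\label{eq:model}
\tilde X_i=X_i+S_i+E_i,\qquad i=1,\dots,n,
\end{equation}
in which $X_i$ is sampled from a $d$-dimensional manifold $\cM\subseteq\R^p$, $S_i$ is sparse, and $E_i$ is dense noise. They estimate the $S_i$ by coupling RPCA problems on overlapping patches. Their main theorem bounds the error in terms of the dense noise and the deviation of the patches from their tangent spaces.

The only proof of this theorem that we know is the original one. It takes from Zhan and Vaswani~\cite{zv} a dual certificate for each patch, and then carries out a stability calculation of the kind introduced in~\cite{zhou}. The analysis in~\cite{zv} follows Cand\`es, Li, Ma and Wright~\cite{clmw}. It reduces to random signs, bounds the angle between the sparse and the low-rank matrix spaces, builds one part of the certificate by the golfing scheme of Gross~\cite{gross}, and builds the other part by least squares. Deterministic analyses such as~\cite{hkz} avoid golfing and give $\ell_1$ error bounds, but the fraction of errors they tolerate decreases with the rank.

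In this paper we prove the theorem without any of these steps. The argument has two components: 1) a norm that adds the $\ell_1$ norm of a perturbation to the nuclear norm of its part orthogonal to the low-rank model, and 2) a direct proof that, for all perturbations at once, a random support carries at most a third of this norm.

The closest earlier inequality that we know is due to Gong, Lai and Ma~\cite[Theorem 2]{glm}, who study nonconvex RPCA. Using generic chaining, they bound the $\ell_1$ mass on a random support for matrices \emph{inside} the tangent space of the low-rank variety, with an inverse logarithmic fraction of errors and rank up to about the square root of the dimension. We need all matrices, a constant fraction, and nearly linear rank. Our method is to symmetrize, remove absolute values, and move a projection onto the random signs. It comes from Talagrand's embedding theorem for subspaces of $L_1$~\cite{tal} and its elementary proof by Cohen and Peng~\cite{cp}. What we add is the observation that, applied to the norm in 1), this method replaces the entire certificate construction.

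\section{Methodology}\label{sec:method}
We keep the setting of~\cite{lyu}. Let $\cM\subseteq\R^p$ be a smooth compact manifold of dimension $1\le d<p$, possibly with boundary, and let $X_1,\dots,X_n$ be independent and uniform on $\cM$. Each $z\in\cM$ has a neighborhood $\cN(z)=\cM\cap B_2(z,\eta(z))$. Either the radius $\eta(z)$ is a positive constant, or it is the least radius for which $\cN(z)$ has a prescribed probability $q>0$.

The $i$th patch consists of the $k_i$ other samples that lie in $\cN(X_i)$, followed by $X_i$. Put $\underline k=\min_i k_i$ and $\bar k=\max_i k_i$. Write \eqref{eq:model} as $\tilde X=X+S+E\in\R^{p\times n}$, let $\cP_i$ select the columns in the $i$th patch, and abbreviate $X^{(i)}=\cP_i(X)$, and likewise $\tilde X^{(i)},S^{(i)},E^{(i)}$. Given $X$ and its own cardinality $m_i$, the support of $S^{(i)}$ is assumed to be uniformly distributed. Nothing is assumed about the nonzero values of $S$ or about $E$.

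The estimate $\hat S$ is the $S'$ component of any solution of
\begin{equation}\label{eq:program}
\min_{S',\,L'_1,\dots,L'_n}\ \sum_{i=1}^n F_i\big(L'_i,\cP_i(S')\big),\qquad
F_i(L,Y)=\lambda_i\|\tilde X^{(i)}-L-Y\|_F^2+\|LG_i\|_*+\beta_i\|Y\|_1,
\end{equation}
where $G_i=I-\frac1{k_i+1}\one\one^T$ centers the columns. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_*$ is the nuclear norm, and $\|\cdot\|$ is the spectral or Euclidean norm. The sum of the Euclidean norms of the columns is denoted by $\|\cdot\|_{2,1}$.

In \S\ref{sec:geo} we describe the geometry behind the proof, and in \S\ref{sec:theo} we state the theorem. All proofs are in the appendix.

\section{Geometric explanation}\label{sec:geo}
Let $T_z$ be the tangent space of $\cM$ at $z$, and let $T^{(i)}$ be the projection of $X^{(i)}-X_i\one^T$ onto $T_{X_i}$. The flattened patch and its misfit are
\[
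L^{(i)}=X_i\one^T+T^{(i)},\qquad \epsilon_i=\|\tilde X^{(i)}-L^{(i)}-S^{(i)}\|_F .
\]
Suppose a competitor moves a matrix $H$ from $L^{(i)}$ to $S^{(i)}$. It pays $\beta_i\|H\|_1$, and it also pays the nuclear norm of the part of $H$ that is orthogonal to the low-rank model. In return it can gain two terms: twice the weighted $\ell_1$ mass of $H$ on the support of $S^{(i)}$, and a linear term from the nuclear norm. We show that the first gain is at most a fraction $2/3$ of the payment, because the support is random. The second is at most a fraction $1/6$, because the samples are random and the tangent space is incoherent. So the objective grows linearly in $\|H\|_1$, up to a term proportional to $\epsilon_i$.

\section{Theoretical error bound}\label{sec:theo}
The statement involves the coherence of the tangent spaces and the shape of the neighborhoods.

\begin{definition}
If the columns of $U\in\R^{p\times d}$ are an orthonormal basis of $T$, set $\mu(T)=\frac pd\max_a\|U^Te_a\|^2$. Let $\bar\mu=\sup_{z\in\cM}\mu(T_z)$, so that $\bar\mu\ge1$.
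\end{definition}

\begin{definition}\label{def:K}
Let $a_z$ be the projection of $Y-z$ onto $T_z$, where $Y$ is uniform on $\cN(z)$, and let $s_z^2$ be the least eigenvalue of its covariance on $T_z$. A shape constant is a number $K\ge1$ such that, for every $z$, the vector $\alpha=a_z/s_z$ satisfies
\begin{equation}\label{eq:K}
\|\alpha\|\le K\sqrt d,\qquad \E\exp\big(\langle v,\alpha\rangle^2/K^2\big)\le2\quad\text{whenever }\|v\|\le1 .
\end{equation}
\end{definition}

This is not an extra hypothesis. By Lemma~\ref{lem:K}, one can always take $K=2\sup_z\eta(z)/s_z<\infty$, and the proof in~\cite{lyu} absorbs this same ratio into its constants. For small neighborhoods one can take $K$ to be a numerical constant, independent even of $d$.

\begin{theorem}[succinct version]\label{thm:main}
There are numerical constants $\rho_r,\rho_s>0$, and a constant $c_1$ depending only on $K$, with the following property. Use the weights
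\begin{equation}\label{eq:weights}
\lambda_i=\frac{\min\{k_i+1,p\}^{1/2}}{\epsilon_i},\qquad\beta_i=\max\{k_i+1,p\}^{-1/2},
\end{equation}
where $\lambda_i=\infty$ forces the $i$th residual to vanish. Fix $k_0\ge0$. Outside an event of probability at most $c_1n\max\{k_0,p\}^{-10}$, the conditions
\begin{equation}\label{eq:hyp}
\underline k\ge k_0,\qquad d<\frac{\rho_r\min\{\underline k,p\}}{\bar\mu\log^2\max\{\bar k,p\}},\qquad m_i\le0.4\rho_s\,pk_i\ \text{ for all }i
\end{equation}
imply that every minimizer of \eqref{eq:program} satisfies
\begin{equation}\label{eq:bound}
\sum_i\|\cP_i(\hat S)-S^{(i)}\|_{2,1}\le\sum_i\|\cP_i(\hat S)-S^{(i)}\|_1
\le20\sqrt{p\bar k}\,\sum_i\epsilon_i\le20\sqrt{pn\bar k}\,\|\epsilon\|_2 .
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} Theorem 4.2 of~\cite{lyu} bounds the leftmost sum by $C\sqrt{pn}\,\bar k\|\epsilon\|_2$, so \eqref{eq:bound} is stronger by a factor $\sqrt{\bar k}$. The probability there is written in terms of the random number $\underline k$, and the threshold $k_0$ makes this precise. The full version in~\cite{lyu}, which is stated in terms of $nq$, is Theorem~\ref{thm:full} below. Our proof really uses only one logarithm. If the rank condition in \eqref{eq:hyp} is replaced by \eqref{eq:size} for every patch, the conclusion holds with $c_1=16$.

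\section{Conclusion}
We proved the recovery theorem for nonlinear RPCA by comparing objective values directly. The random support enters only through the spectral norm of a matrix with independent entries and the largest entry of one fixed projection of that matrix. The resulting estimate holds for all competitors on each patch, so the overlap of the patches is handled by summation.

\section{Appendix}
We prove Theorem~\ref{thm:main} together with its full version, and then the two facts about $K$ quoted in \S\ref{sec:theo}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{theorem}[Full version of Theorem~\ref{thm:main}]\label{thm:full}
Let every neighborhood have probability $q$, and let $\rho_r,\rho_s,c_1$ and the weights be as in Theorem~\ref{thm:main}. Suppose that
\[
nq\ge40\log n,\qquad d<\frac{\rho_r\min\{nq/2,p\}}{\bar\mu\log^2\max\{2nq,p\}},\qquad m_i\le0.4\rho_s\,pk_i\ \text{ for all }i .
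\]
Then, with probability at least $1-c_1\big(n\max\{nq/2,p\}^{-10}+e^{-nq/40}\big)$, we have $nq/2\le\underline k\le\bar k\le2nq$ and every minimizer of \eqref{eq:program} satisfies \eqref{eq:bound}.
\end{theorem}

\noindent\textbf{Plan of the proof.} Section~\ref{sec:A1} obtains the error bound when the singular vectors of each patch are incoherent on both sides. Section~\ref{sec:A2} deduces this incoherence from the sampling model and finishes with a union bound.

When we work on a single patch, we drop the index $i$ and write
\[
\ell=k+1,\qquad N=\max\{p,\ell\},\qquad\nu=\min\{p,\ell\},\qquad\beta=N^{-1/2},\qquad\lambda=\sqrt\nu/\epsilon .
\]
The support of the sparse noise on the patch is $\Omega$, its size is $m$, and $\cP_\Omega$ sets the entries outside $\Omega$ to zero.

\subsubsection{The error bound under two-sided coherence conditions}\label{sec:A1}

\textbf{Assumption A.} We have $LG=U\Sigma V^T$, where $U^TU=V^TV=I_d$ and $\Sigma$ is symmetric positive definite, and for all $a,b$,
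\begin{equation}\label{eq:A}
\|U^Te_a\|^2+\|V^Te_b\|^2+\frac1\ell\le\frac1{400\log N},\qquad |(UV^T)_{ab}|\le\frac\beta6 .
\end{equation}

Since $GV=V$, the matrix $G-VV^T$ is an orthogonal projection. Define a subspace $\Pi\subseteq\R^{p\times\ell}$ and a norm by
\[
\cP_{\Pi^\perp}H=(I-UU^T)H(G-VV^T),\qquad \|H\|_\Pi=\beta\|H\|_1+\|\cP_{\Pi^\perp}H\|_* .
\]
The first condition in \eqref{eq:A} gives $N\ge400\log2$ and
\begin{equation}\label{eq:lev}
\|\cP_\Pi(e_ae_b^T)\|_F^2=1-\big(1-\|U^Te_a\|^2\big)\big(1-\tfrac1\ell-\|V^Te_b\|^2\big)\le\frac1{400\log N}.
\end{equation}

The first lemma is the contraction principle (see \cite{tal} and \cite[Theorem 4.12]{lt}) for the absolute value, a case in which the proof is very short.

\begin{lemma}\label{lem:bars}
Let $Z_1,\dots,Z_r$ be independent symmetric random variables, and let $\mathcal H\subseteq\R^r$ be nonempty and compact. For every $t$,
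\[
\Prob\Big(\max_{h\in\mathcal H}\sum_jZ_j|h_j|>t\Big)\le\Prob\Big(\max_{h\in\mathcal H}\sum_jZ_jh_j>t\Big).
\]
\end{lemma}

\begin{proof}
Remove the absolute values one at a time. At step $j$, condition on $x=|Z_j|$ and on the other variables, and let $g(h)$ be the sum of the other terms. After the step, the maximum equals $M_+=\max_h(g(h)+xh_j)$ or $M_-=\max_h(g(h)-xh_j)$ with equal probability. Before the step, it equals
\[
\max_h\big(g(h)+x|h_j|\big)=\max\{M_+,M_-\}\qquad\text{or}\qquad\max_h\big(g(h)-x|h_j|\big)\le\min\{M_+,M_-\}
\]
with equal probability. So the step does not decrease the probability of exceeding $t$.
\end{proof}

The next lemma takes the place of the dual certificate.

\begin{lemma}\label{lem:support}
There is a numerical constant $\rho>0$ with the following property. Fix $L$ satisfying Assumption~A, and let $\Omega$ be uniform among the sets of $m\le\rho p\ell$ entries. With probability at least $1-12N^{-10}$,
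\begin{equation}\label{eq:third}
\beta\|\cP_\Omega H\|_1\le\tfrac13\|H\|_\Pi\qquad\text{for all }H\in\R^{p\times\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $0<\rho\le1/24$ so that $1+2\rho(\cosh t-1)\le e^{t^2/1600}$ for all real $t$. This is possible because $(e^{t^2/1600}-1)/(\cosh t-1)$ has a positive infimum over $t\neq0$. Let $\delta,\delta'$ be independent $p\times\ell$ matrices of independent Bernoulli$(\rho)$ entries, and put $Z=\delta-\delta'$. The entries of $Z$ are independent and symmetric, with $|Z_{ab}|\le1$ and $\E e^{tZ_{ab}}\le e^{t^2/1600}$.

Call a set of entries \emph{bad} if it violates \eqref{eq:third}. Supersets of bad sets are bad, so the probability that a uniform set of given size is bad is nondecreasing in the size. The support of $\delta$ is uniform given its size, and this binomial size is at least $\lfloor\rho p\ell\rfloor\ge m$ with probability at least $1/2$. Hence
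\[
\Prob(\Omega\text{ is bad})\le2\,\Prob(\operatorname{supp}\delta\text{ is bad}).
\]

We use $\delta'$ as a second sample, as in~\cite{vc}. If $\operatorname{supp}\delta$ is bad, pick $H$, depending only on $\delta$, with $\|H\|_\Pi=1$ and $\beta\sum\delta_{ab}|H_{ab}|>1/3$. Given $\delta$, the sum $\beta\sum\delta'_{ab}|H_{ab}|$ has mean $\rho\beta\|H\|_1\le1/24$. By Markov's inequality it is at most $1/12$ with probability at least $1/2$, and then $\beta\sum Z_{ab}|H_{ab}|>1/4$. Together with Lemma~\ref{lem:bars}, this gives
\[
\Prob(\Omega\text{ is bad})\le4\,\Prob\Big(\max_{\|H\|_\Pi\le1}\beta\sum_{a,b}Z_{ab}|H_{ab}|>\frac14\Big)
\le4\,\Prob\Big(\max_{\|H\|_\Pi\le1}\beta\langle Z,H\rangle>\frac14\Big).
\]
The last expression is linear in $H$, so we can split it along $\Pi$:
\[
\beta\langle Z,H\rangle=\beta\langle\cP_\Pi Z,H\rangle+\beta\langle Z,\cP_{\Pi^\perp}H\rangle
\le\max\big\{\|\cP_\Pi Z\|_\infty,\ \beta\|Z\|\big\}\,\|H\|_\Pi .
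\]

It remains to bound these two norms. The entries of $\cP_\Pi Z$ are $\langle Z,\cP_\Pi(e_ae_b^T)\rangle$, so Hoeffding's inequality and \eqref{eq:lev} give
\[
\Prob\big(\|\cP_\Pi Z\|_\infty>1/4\big)\le2N^2\exp\big(-\tfrac{400}{32}\log N\big)\le2N^{-10}.
\]
For $\|Z\|$ we use the usual net argument (\cite[\S4.4]{ver}; compare \cite[Lemma 4.8]{wright}). The unit spheres of $\R^p$ and $\R^\ell$ have $1/4$-nets with at most $9^N$ points each, and $\|Z\|\le2\max x^TZy$ over these nets. For unit vectors $x,y$ we have $\E e^{tx^TZy}\le e^{t^2/1600}$, hence $\Prob(x^TZy>s)\le e^{-400s^2}$ for $s>0$. Taking $s=\sqrt N/8$,
\begin{equation}\label{eq:spec}
\Prob\big(\beta\|Z\|>1/4\big)\le81^Ne^{-25N/4}\le e^{-N}\le N^{-10}.
\end{equation}
Therefore $\Prob(\Omega\text{ is bad})\le12N^{-10}$.
\end{proof}

\noindent\textbf{Remark.} The theorem asks only for some numerical $\rho_s$, and we will take $\rho_s=\rho/0.4$. The largest value permitted in~\cite{lyu}, $\rho_s=0.0156$, is also available. Apart from $\rho\le1/24$, the smallness of $\rho$ was used only in \eqref{eq:spec}. By \cite[Corollary 3.12]{bvh}, applied to the symmetric dilation of $Z$, we have $\Prob(\|Z\|\ge2.2\sqrt{2\rho N}+t)\le2Ne^{-ct^2}$ for a numerical $c>0$ and all $t\ge0$. For $\rho=0.4\cdot0.0156$ we have $2.2\sqrt{2\rho}<1/4$, so this can replace \eqref{eq:spec} at the cost of a numerical factor in the failure probability.

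\begin{lemma}\label{lem:det}
If every patch satisfies Assumption~A and \eqref{eq:third}, then every minimizer of \eqref{eq:program} with the weights \eqref{eq:weights} satisfies \eqref{eq:bound}.
\end{lemma}

\begin{proof}
On one patch, let $(L',S')$ be any pair with $F(L',S')<\infty$, and put $H=S'-S$. Let $W=U_1V_1^T$, where $U_1\Sigma_1V_1^T$ is the reduced SVD of $\cP_{\Pi^\perp}H$. The matrix $UV^T-W$ has spectral norm at most one and is unchanged by right multiplication by $G$. Pairing it with $(L-H)G$ gives the first inequality below, and the triangle inequality gives the second:
\begin{align*}
\|(L-H)G\|_*&\ge\|LG\|_*+\|\cP_{\Pi^\perp}H\|_*-\langle UV^T,H\rangle,\\
\beta\|S+H\|_1&\ge\beta\|S\|_1+\beta\|H\|_1-2\beta\|\cP_\Omega H\|_1 .
\end{align*}
By \eqref{eq:A} and \eqref{eq:third}, the subtracted terms are at most $\frac16\|H\|_\Pi$ and $\frac23\|H\|_\Pi$. So the sum of the left sides exceeds $\|LG\|_*+\beta\|S\|_1$ by at least $\frac16\|H\|_\Pi\ge\frac\beta6\|H\|_1$.

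Let $t=\|\tilde X-L'-S'\|_F$. Then $\|L'-(L-H)\|_F\le t+\epsilon$, so $\|L'G\|_*\ge\|(L-H)G\|_*-\sqrt\nu(t+\epsilon)$. Using $t^2/\epsilon-t\ge-\epsilon/4$, we obtain
\[
F(L',S')-F(L,S)\ge\frac\beta6\|H\|_1+\frac{\sqrt\nu}\epsilon(t^2-\epsilon^2)-\sqrt\nu(t+\epsilon)
\ge\frac\beta6\|H\|_1-\frac94\sqrt\nu\,\epsilon .
\]
If $\epsilon=0$, then $t=0$, the quadratic term is absent, and the final bound still holds.

Now sum over the patches at a minimizer. The true sparse matrix together with $L^{(1)},\dots,L^{(n)}$ is feasible for \eqref{eq:program}, so the sum of the left sides is at most zero. Thus
\[
\sum_i\beta_i\|\cP_i(\hat S)-S^{(i)}\|_1\le\frac{27}2\sum_i\sqrt{\nu_i}\,\epsilon_i .
\]
Since $\max_i\sqrt{\nu_i}/\min_i\beta_i=\sqrt{p(\bar k+1)}\le\sqrt{2p\bar k}$, this proves the middle inequality of \eqref{eq:bound}. The other two are $\|\cdot\|_{2,1}\le\|\cdot\|_1$ and the Cauchy--Schwarz inequality.
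\end{proof}

\subsubsection{Removing Assumption A}\label{sec:A2}
As in~\cite{lyu}, the right singular vectors are controlled through the sample covariance. We use the matrix Chernoff inequality \cite[Theorem 1.1]{tropp} in the following form. Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\kappa$. If $\E M\succeq\theta I$, then $M\succeq\frac\theta2I$, and if $\E M\preceq\theta I$, then $M\preceq2\theta I$. Each conclusion fails with probability at most $de^{-\theta/(8\kappa)}$.

For the entries of $UV^T$, the Cauchy--Schwarz inequality would lose a factor of $d$ in the rank condition. We avoid this loss by the standard device of leaving out one column.

\begin{lemma}\label{lem:geo}
Condition on the center $z$ of a patch and on the set of indices of its other points. If
\begin{equation}\label{eq:size}
\nu\ge14000\,K^2\bar\mu d\log N,
\end{equation}
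then Assumption~A holds with probability at least $1-4N^{-10}$.
\end{lemma}

\begin{proof}
The order of the columns is irrelevant, so list the $k$ neighbors by index. They are independent and uniform on $\cN(z)$. Let $U$ be an orthonormal basis of $T_z$. Then $LG=s_zU\Lambda G$ with $\Lambda=[\alpha_1,\dots,\alpha_\ell]$, where $\alpha_\ell=0$ and $\alpha_1,\dots,\alpha_k\in\R^d$ are i.i.d.\ with covariance $\succeq I$. Every column satisfies \eqref{eq:K}, and in particular $\E\alpha_j\alpha_j^T\preceq K^2I$. If $A=\Lambda G\Lambda^T$ is invertible, the required factorization holds with
\[
\Sigma=s_zA^{1/2},\qquad V^T=A^{-1/2}\Lambda G .
\]

Fix $b\le\ell$. Let $\bar\alpha$ be the mean of the $k$ columns other than $\alpha_b$, and put $B=\sum_{j\ne b}(\alpha_j-\bar\alpha)(\alpha_j-\bar\alpha)^T$ and $w=\alpha_b-\bar\alpha$. Then
\[
A=B+\tfrac k\ell ww^T,\qquad\Lambda Ge_b=\tfrac k\ell w .
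\]
We claim that, except with probability $2N^{-11}$,
\begin{equation}\label{eq:good}
B\succeq\tau^2I\quad\text{with }\tau=\sqrt{\ell/8},\qquad\text{and}\qquad\|\bar\alpha\|\le\sqrt2K .
\end{equation}
Form at least $\ell/4$ disjoint pairs from the indices in $\{1,\dots,k\}\setminus\{b\}$. A pair $\{j,j'\}$ contributes at least $\frac12(\alpha_j-\alpha_{j'})(\alpha_j-\alpha_{j'})^T$ to $B$. These matrices are independent, with mean $\succeq I$ and norm at most $2K^2d$. So the first bound fails with probability at most $de^{-\ell/(64K^2d)}$. Also $k\bar\alpha\bar\alpha^T\preceq\sum_{j\ne b}\alpha_j\alpha_j^T\preceq2kK^2I$, except with probability $de^{-k/(8d)}$. By \eqref{eq:size}, both probabilities are at most $N^{-11}$, which proves the claim.

Condition on columns $\alpha_j$, $j\ne b$, that satisfy \eqref{eq:good}. Then $A\succeq\tau^2I$, and
\begin{equation}\label{eq:V}
\|V^Te_b\|^2\le\|w\|^2/\tau^2\le32K^2d/\ell .
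\end{equation}
Next fix $a$ and let $u=U^Te_a$, which we may assume is nonzero. We have $A^{-1/2}=\frac2\pi\int_0^\infty(A+t^2I)^{-1}dt$. By the Sherman--Morrison formula, $(A+t^2I)^{-1}w$ is $(B+t^2I)^{-1}w$ times a scalar in $(0,1]$. Hence
\[
|(UV^T)_{ab}|\le\frac2\pi\int_0^\infty\big|u^T(B+t^2I)^{-1}w\big|\,dt
=\frac{\|u\|}\tau\int_0^\infty|\langle v_t,w\rangle|\,\omega(dt).
\]
Here $\omega(dt)=\frac{2\tau\,dt}{\pi(\tau^2+t^2)}$ is a probability measure, and the vectors $v_t=(\tau^2+t^2)(B+t^2I)^{-1}u/\|u\|$ have norm at most one and do not depend on $\alpha_b$. The last integral is at most $\sqrt2K+J$, where $J=\int|\langle v_t,\alpha_b\rangle|\,\omega(dt)$. Jensen's inequality and \eqref{eq:K} give $\E e^{J^2/K^2}\le2$. So $J\le K\sqrt{12\log N}$ except with probability $2N^{-12}$, and then
\begin{equation}\label{eq:UV}
|(UV^T)_{ab}|^2\le\frac{\bar\mu d}p\cdot\frac8\ell\cdot25K^2\log N=\frac{200K^2\bar\mu d\log N}{\nu}\,\beta^2\le\frac{\beta^2}{36}.
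\end{equation}

By a union bound, \eqref{eq:V} and \eqref{eq:UV} hold for all $a,b$ except with probability $N\cdot2N^{-11}+N^2\cdot2N^{-12}=4N^{-10}$. In that case
\[
\|U^Te_a\|^2+\|V^Te_b\|^2+\frac1\ell\le\frac{34K^2\bar\mu d}\nu\le\frac1{400\log N}
\]
by \eqref{eq:size}, so both conditions in \eqref{eq:A} hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho_r=10^{-4}$, $\rho_s=\rho/0.4$ and $c_1=e^{20K^2}\ge16$, and put $D_0=\max\{k_0,p\}$. Say that patch $i$ \emph{fails} if it satisfies $k_i\ge k_0$, \eqref{eq:size} and $m_i\le\rho pk_i$, but does not satisfy both Assumption~A and \eqref{eq:third}. Apply Lemma~\ref{lem:geo}, and then Lemma~\ref{lem:support} conditionally on $X$ and $m_i$. A given patch fails with probability at most $16D_0^{-10}$, so no patch fails outside an event of probability $16nD_0^{-10}$.

By Lemma~\ref{lem:det}, it remains to check that \eqref{eq:hyp} implies \eqref{eq:size} for every patch. We may assume $\log D_0\ge2K^2$, since otherwise $c_1nD_0^{-10}>1$. Under \eqref{eq:hyp}, the number $D=\max\{\bar k,p\}$ is at least $D_0\ge e^2$, so $\log N_i\le\log(D+1)\le1.4\log D$. Therefore
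\[
\nu_i\ge\min\{\underline k,p\}>10^4\bar\mu d\log^2D\ge2\cdot10^4K^2\bar\mu d\log D\ge14000K^2\bar\mu d\log N_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Each $k_i$ is binomial with parameters $n-1$ and $q$. The rank condition forces $n\ge10$, so the mean lies in $[0.9nq,nq]$. By the scalar Chernoff bounds, all $k_i$ lie in $[nq/2,2nq]$ except with probability $2ne^{-nq/20}\le2e^{-nq/40}$. When they do, \eqref{eq:hyp} holds with $k_0=nq/2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Proof of the bounds on the shape constant}

\begin{lemma}\label{lem:K}
The number $2\sup_z\eta(z)/s_z$ is finite and is a shape constant. Moreover, there is $\eta_0(\cM)>0$ such that $K$ can be taken to be a numerical constant whenever $\sup_z\eta(z)\le\eta_0$.
\end{lemma}

\begin{proof}
For $K=2\sup_z\eta(z)/s_z$ we have $\|\alpha\|\le K/2$, which gives \eqref{eq:K}. By compactness the radii are bounded above, and bounded below by some $r>0$. So this $K$ is finite unless $s_{z_j}\to0$ along some sequence. In that case, choose unit vectors $v_j\in T_{z_j}$ of least variance, and pass to a subsequence with $z_j\to z$ and $v_j\to v\in T_z$. For large $j$, the set $\cN(z_j)$ contains $O=\cM\cap B_2(z,r/2)$, which has positive measure. Hence $y\mapsto\langle v,y\rangle$ has variance zero on $O$ and is constant near $z$. This is impossible for a unit tangent vector $v$.

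For the second claim, smoothness and compactness give $\eta_0$ such that the following holds for all $z$ and all radii $\eta(z)\le\eta_0$. The set $\cN(z)-z$ is a graph over its projection to $T_z$, with volume element between $1$ and $2$, and this projection fills at least a quarter of the ball of radius $\eta(z)$ in $T_z$. (As the radius tends to zero, the fraction is asymptotically at least $1/2$, even at the boundary.) Thus the density of $\xi=\sqrt d\,a_z/\eta(z)$ is at most $8$ times the uniform density on the ball of radius $\sqrt d$.

The one-dimensional marginals of that ball have density proportional to $(1-t^2/d)^{(d-1)/2}$ on $|t|\le\sqrt d$. It follows that, for every unit $v\in T_z$, the density of $\langle v,\xi\rangle$ is at most $Ce^{-t^2/4}$ with $C$ numerical. This gives a numerical subgaussian bound for $\langle v,\xi\rangle$. Because the density is bounded, it also gives a positive numerical lower bound on the variance. So $\alpha$ is a multiple of $\xi$ by a numerically bounded factor. Since $\|\xi\|\le\sqrt d$, \eqref{eq:K} holds with a numerical $K$.
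\end{proof}

\end{document}
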